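# The Dynamic Range of the $L_1/L_2$ Minimizer: An Exact Energy Law for Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1/L_2$ model performs well on signals with a high dynamic range. We ask what dynamic range the model produces by itself, when it does not return a planted signal. For an $m\times n$ Gaussian matrix with $m=n^{\theta+o(1)}$, we prove that the $k$ largest entries of the global minimizer carry the fraction $\log(n/m)/\log(n/k)+o(1)$ of its energy, uniformly for $1\ll k\le m$. Thus a fraction $1-\theta$ of the energy sits in macroscopic spikes, and the rest is spread over every polynomial scale. The law holds when the data are independent of the matrix, and also in a range of planted problems where the model fails. It equally describes the farthest point of a random section of the $L_1$ ball.

## I. Introduction

Sparse recovery looks for a solution of an underdetermined system $Ax=b$, $A\in\mathbb R^{m\times n}$, with few nonzero entries. A scale-invariant way to promote sparsity is the ratio model [2],
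$$\min_x\ \|x\|_1/\|x\|_2\quad\text{s.t.}\quad Ax=b. \tag{1}$$

Wang, Yan, Rahimi, and Lou [1] related (1) to $L_1$-$\alpha L_2$ minimization and derived fast algorithms. They observed that recovery improves with the *dynamic range* $\Theta$ of the signal, the ratio of its largest to its smallest nonzero magnitude. They also observed that on hard instances the computed solution can be much larger in norm than the ground truth. Together, these observations suggest that the model prefers vectors of a particular shape. What does the minimizer of (1) look like when it is not the ground truth?

Later work gives recovery conditions [3], existence and convergence results [4], and linear independence of the columns used by a local minimizer [5]. NP-hardness and deterministic entry bounds for a penalized model appear in [6]. The minimal ratio on a Gaussian kernel has long been known to have order $\sqrt{m/\log(n/m)}$ [7], [8]. To our knowledge, the shape of the minimizing vector has not been determined.

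We make three contributions.

1. We find the limiting energy profile of the global minimizer, with exact constants.
2. We deduce that it has macroscopic spikes, power-law decay, and a polynomially large dynamic range.
3. We show that the same law governs planted instances, including some whose ground truth is the unique sparsest solution.

Section II states the results, and Section III relates them to earlier work. Section IV derives them from five lemmas, which are proved in the Appendix. Section V lists what remains open.

## II. Main results

Throughout, $n\to\infty$ and $m=n^{\theta+o(1)}$ with fixed $\theta\in(0,1)$. "Gaussian" means having independent $\mathcal N(0,1)$ entries, and $\|\cdot\|$ is the Euclidean or operator norm. Constants $C,c>0$ may depend on $\theta$. An event holds *w.h.p.* if its probability tends to one. We ignore the rounding of large integers.

### A. The energy law

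Let $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$ be the sorted magnitudes of $x$.

**Theorem 1.** *Let $A$ be Gaussian, and assume one of the following.*

*(a) $b\ne0$ is independent of $A$.*

*(b) $b=Ax_0$, where $x_0$ is independent of $A$ and has Gaussian entries on a uniformly random support of size $s$, with $\liminf s/m>\max\{\theta,1/2\}$.*

*Then (1) almost surely has a minimizer. For every $\varepsilon>0$ and every sequence $k_0\to\infty$, w.h.p. every minimizer $x^*$ satisfies*
$$\max_{k_0\le k\le m}\left|\frac{\sum_{i\le k}|x^*|_{(i)}^2}{\|x^*\|^2}-\frac{\log(n/m)}{\log(n/k)}\right|\le\varepsilon. \tag{2}$$

**Corollary 1.** *The quantity $\|x^*\|_\infty/\|x^*\|$ is bounded away from zero in probability. For $k=n^\gamma$ with fixed $\gamma\in(0,\theta)$, w.h.p.*
$$|x^*|_{(k)}=k^{-1/2}n^{o(1)}\|x^*\|.$$
*Consequently $\Theta(x^*)\ge m^{1/2-o(1)}$ w.h.p.*

*Proof.* Normalize $\|x^*\|=1$. By (2), $k_0\|x^*\|_\infty^2\ge(1-\theta)/2$ w.h.p., however slowly $k_0$ grows. This gives the first claim. For small fixed $\varepsilon$, the entries ranked between $k$ and $kn^\varepsilon$ have energy at least some $c_\varepsilon>0$. Hence $c_\varepsilon/(kn^\varepsilon)\le|x^*|_{(k)}^2\le1/k$. The last claim follows by letting $\gamma\uparrow\theta$. ∎

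For example, if $m=\sqrt n$, half of the energy lies in macroscopic spikes, and two thirds lies in the largest $n^{1/4}$ entries. In case (b) with $s<m$, the vector $x_0$ is almost surely the unique sparsest solution. Its largest $m^{1-\varepsilon}$ entries carry a vanishing fraction of its energy, so (2) describes a *model failure* in the sense of [1].

### B. A penalized model

Put
$$L=\log(n/m),\qquad \mu=\frac1{\sqrt{2L}-3},\qquad \kappa=\mu\sqrt m,$$
and note that $L\asymp\log n$. In the spirit of [1], we replace the ratio by a difference. Define
$$H_A(x)=\|x\|_1+\mu\|Ax\|,\qquad F(A)=\min_{\|x\|\le1}\big\{H_A(x)+2\kappa(1-\|x\|)\big\}. \tag{3}$$

**Proposition 1.** *For Gaussian $A$, w.h.p. every $A_0$ with $\|A_0-A\|\le1$ satisfies*
$$F(A_0)=\min\{\|x\|_1: A_0x=0,\ \|x\|=1\}.$$

*Proof.* For a fixed unit vector $\ell$, the number of columns with $\langle a_i,\ell\rangle\ge\sqrt{2L}-1$ is binomial with mean at least $me^{\sqrt L}$. So w.h.p. it exceeds $3m$ for all $\ell$ in a $1/L$-net of the sphere.

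W.h.p. any $m$ columns have operator norm at most $C\sqrt{mL}$. Moving $\ell$ by $1/L$ therefore changes fewer than $m$ inner products by more than $1$. Hence every unit $\ell$ has inner product at least $1/\mu$ with more than $2m$ columns of $A_0$. After any $2m$ columns are deleted, the convex hull of the rest still contains the ball of radius $1/\mu$.

Since $H_{A_0}(e_1)<2\kappa$ w.h.p., a minimizer $x$ of (3) for $A_0$ is a unit vector. It has at most $m+1$ nonzero entries. Otherwise, some direction within its support would preserve $A_0x$ and $\|x\|_1$ and increase $\|x\|$, and rescaling would lower the cost.

We can thus choose $h$ off the support of $x$ with $A_0h=-A_0x$ and $\|h\|_1\le\mu\|A_0x\|$. The kernel vector $x+h$ has ratio at most $F(A_0)$. The reverse inequality is immediate. ∎

Call a unit vector $x$ a *near-minimizer* if $H_A(x)\le F(A)+m^{-1/2}$. Write
$$\mathcal E_x(\eta)=\sum_{|x_i|>\eta}x_i^2,\qquad q(\eta)=\frac{L}{\log(n\eta^2)}.$$

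**Theorem 2.** *Let $A$ be Gaussian, $\varepsilon>0$, and $\bar\eta\to0$. W.h.p., every near-minimizer satisfies $|\mathcal E_x(\eta)-q(\eta)|\le\varepsilon$ for all $\eta\in[m^{-1/2},\bar\eta]$.*

## III. Connections to previous works

### A. Random sections and localization

A unit minimizer of $\|x\|_1$ on $\ker A$ points toward a farthest point of a random section of the $L_1$ ball. The results of [7], [8] estimate the distance of that point, whereas Theorem 2 describes its direction. The ball inclusion in Proposition 1 is a version of the quotient property [9].

The inverse power interpretation in [1] views the minimizer as a nonlinear eigenvector. Theorem 2 shows that it is localized, although the subspace is rotation invariant in law. The closest phenomenon we know is due to Chatterjee [10]: a *uniformly random* vector with a sufficiently small prescribed $L_1/L_2$ ratio has one spike above a delocalized bulk. In our problem, optimization also populates every intermediate scale.

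### B. Marginal stability

The following heuristic explains (2) and is not used as proof. Suppose the $k$ largest entries have energy $U$. The $k$-th best column has a component of size about $\sqrt{2\log(n/k)}$ along the residual they produce. That residual is a fraction $\sqrt U$ of the total, and cancelling one unit of residual costs $\mu$ in $L_1$ norm. The column breaks even when
$$\mu\sqrt U\sqrt{2\log(n/k)}=1,$$
which is (2). Such reasoning comes from the cavity method and hierarchical energy models [11], [12].

### C. Superconcentration and chaos

The difficulty is that the $k$ largest entries contribute at most $\sqrt k$ to an objective of size $\kappa$. We cannot compute the optimum to that accuracy, so we compare it with the optima of nearby problems.

We borrow two ideas for this comparison. Hypercontractivity forces perturbed optimizers to have small overlap [13], and averaging over such copies improves concentration [14]. These ideas give Lemma 3 below. The exact constant requires much smaller perturbations, which we handle with the counting arguments of Lemmas 7–9.

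## IV. Analysis of the energy profile

A *restriction* of $x$ is obtained by setting some entries to zero.

**Lemma 1.** *Let $M$ be Gaussian with $m$ rows and at most $2n$ columns, and let $L^{-1/2}\le\zeta=o(1)$. With probability at least $1-e^{-c\zeta^2m}$, every unit $x$ satisfies $H_M(x)\ge(1-C\sqrt\zeta)\kappa$. On the same event, if $H_M(x)\le(1+\xi)\kappa$ with $\sqrt\zeta\le\xi\le1/2$, then $x$ has a restriction $u$, determined by $x,\zeta,\xi$, with*
$$\|x-u\|^2\le C\sqrt\xi,\qquad\|u\|_1\le C\sqrt\xi\,\kappa.$$

It suffices to prove Theorem 2 for an arbitrary measurable choice of near-minimizer $x$. Fix one, and write $\mathcal E=\mathcal E_x$ and $\eta_*=L^{1/10}/\kappa$. Since $H_A(x)\le H_A(e_1)+1$, Lemma 1 applies with $\zeta=L^{-1/2}$ and $\xi=L^{-1/4}$. Thus w.h.p.
$$1-\mathcal E(\eta_*)\le\|x-u\|^2+\eta_*\|u\|_1=o(1). \tag{4}$$

The next lemma is the upper bound. The two after it show that a scale can carry energy only if enough energy lies at or above that scale.

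**Lemma 2.** *For every $\varepsilon>0$, w.h.p. $\mathcal E(\eta)\le q(\eta)+\varepsilon$ for all $\eta\in[m^{-1/2},1]$.*

**Lemma 3.** *For every $\varepsilon>0$ there is $K$ such that w.h.p. the following holds for all $\eta\ge\eta_*$ and $0<h\le1$. If at least $K$ entries have magnitude in $(\eta,e^h\eta]$, and their total energy is $d\ge K/L$, then*
$$q(\eta)+d/4\le\mathcal E(\eta/K)+h^2/4+\varepsilon. \tag{5}$$

**Lemma 4.** *For every $\varepsilon>0$, w.h.p. the entries satisfying*
$$n^\varepsilon\eta_*\le|x_i|\le n^{-\varepsilon},\qquad\mathcal E(|x_i|n^{-\varepsilon})\le q(|x_i|)-\varepsilon$$
*have total energy $o(1)$.*

*Proof of Theorem 2.* By Lemma 2, only the lower bound remains. All statements below hold w.h.p.

*Step 1: no single scale carries energy.* Apply Lemmas 2 and 3 with $\varepsilon=h^2$, noting that $q(\eta/K)=q(\eta)+o(1)$. For $\eta_*\le\eta\le\bar\eta$, the energy in $(\eta,e^h\eta]$ is at most $9h^2+o(1)$. Indeed, if Lemma 3 does not apply, this energy is at most $K/L+e^2K\bar\eta^2$. Sum over $\lceil1/h\rceil$ intervals, use (4), and let $h\downarrow0$. We obtain
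$$\sup_{\eta\le\bar\eta}\,[\mathcal E(\eta/e)-\mathcal E(\eta)]=o(1). \tag{6}$$

*Step 2: a deficit persists.* Given $\varepsilon>0$, we claim that some $\varepsilon'\in(0,\varepsilon]$ satisfies, for all $\eta\in[m^{-1/2},\bar\eta]$,
$$\mathcal E(\eta)\le q(\eta)-2\varepsilon\ \Longrightarrow\ \mathcal E(\eta n^{-\varepsilon'})\le\mathcal E(\eta)+\varepsilon. \tag{7}$$
Use Lemma 3 with tolerance $\varepsilon/4$ and a fixed $h$ with $h^2\le\varepsilon$. Put $\eta_j=\eta e^{-jh}$.

Suppose $\mathcal E(\eta_{j-1})\le\mathcal E(\eta)+\varepsilon$. By (6), $\mathcal E(\eta_j/K)\le q(\eta)-\varepsilon+o(1)$. Hence $\eta_j>\eta_*$ by (4), and (5) fails at $\eta_j$. It follows that
$$\mathcal E(\eta_j)-\mathcal E(\eta_{j-1})\le K/L+K\eta_{j-1}^2.$$
Over $j\le\lceil\varepsilon'\log n/h\rceil$, these increments sum to at most $CK\varepsilon'/h+o(1)$. This is below $\varepsilon$ for small $\varepsilon'$, so induction proves (7).

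*Step 3: a deficit is impossible.* Suppose $\mathcal E(\eta)\le q(\eta)-4\varepsilon$ for some $\eta\in[m^{-1/2},\bar\eta]$. Then $\mathcal E(\eta n^{-\varepsilon'})\le q(\eta)-3\varepsilon$.

The entries with $\mathcal E(|x_i|)\le q(\eta)-2\varepsilon$ have total energy at least $q(\eta)-2\varepsilon$. So those among them with $|x_i|\le\eta n^{-\varepsilon'}$ have energy at least $\varepsilon$. For each of these, (4) and (7) give
$$\mathcal E(|x_i|n^{-\varepsilon'})\le q(\eta)-\varepsilon\le q(|x_i|)-\varepsilon',\qquad |x_i|n^{-\varepsilon'}>\eta_*.$$
This contradicts Lemma 4. ∎

The planted case needs one more lemma.

**Lemma 5.** *Let $x_0$ be as in Theorem 1(b), normalized to unit length. Given $x_0$, let $A_1$ have $m-1$ independent rows with law $\mathcal N(0,I-(1-m^{-2})x_0x_0^T)$. The unconditional law of $A_1$ is within $o(1)$ of the Gaussian law in total variation.*

*Proof of Theorem 1.* In case (b), normalize $\|x_0\|=1$. Rotate the rows so that $b=\|b\|e_m$. Let $A_0$ consist of the first $m-1$ rows, and let $g$ be the last row.

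In case (a), $A_0$ and $g$ are independent and Gaussian. In case (b), given $x_0$ and $b$, the rows of $A_0$ and the vector $g-\|b\|x_0$ are independent with law $\mathcal N(0,I-x_0x_0^T)$.

Choose a unit minimizer $\hat x$ of the ratio on $\ker A_0$ as a function of $A_0$. Almost surely $\langle g,\hat x\rangle\ne0$, so
$$x^*=\|b\|\,\hat x/\langle g,\hat x\rangle \tag{8}$$
solves (1). Consequently every solution of (1) minimizes the ratio on $\ker A_0$.

In case (a), Proposition 1 shows that every normalized solution is a near-minimizer for $A_0$. In case (b), set $A_1=A_0+g'x_0^T/m$ with $g'$ an independent Gaussian vector. Then $\|A_1-A_0\|\le2/\sqrt m$ w.h.p. By Lemma 5 and Proposition 1, every normalized solution $x$ satisfies
$$H_{A_1}(x)\le F(A_0)+2\mu/\sqrt m\le F(A_1)+4\mu/\sqrt m.$$
So Theorem 2, with $m-1$ rows, applies in both cases. Finally, (2) follows from
$$\mathcal E_x(k^{-1/2})\le\sum_{i\le k}|x|_{(i)}^2\le\min\big\{1,\ \mathcal E_x((kL)^{-1/2})+1/L\big\}.\qquad∎$$

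**Remark 1.** In case (a) the minimizer is unique. Indeed, $\hat x$ has minimal support, by the perturbation used in Proposition 1. Kernel vectors with different minimal supports almost surely have different ratios, as one sees by resampling a column used by only one of them.

By (8), $\|x^*\|/\|b\|$ then has exactly the law of $1/|\mathcal N(0,1)|$. It has infinite mean, and it is typically of order $\sqrt n$ times the value for the least-norm solution. This parallels the large norms reported in [1] for other matrices.

## V. Conclusions and future works

In the Gaussian settings of Theorem 1, the ratio model creates a high dynamic range on its own, and the resulting energy profile is exactly (2).

The results are asymptotic and concern global minimizers. They do not cover the local solutions computed by the algorithms of [1], or oversampled cosine matrices. We expect that the spike energy $1-\theta$ lies in a single entry, so that (2) also holds for $k=1$. We also expect that case (b) extends to smaller $s$. We have proved neither statement.

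## Appendix

An event holds *w.o.p.* (with overwhelming probability) if, for every fixed $D$, it fails with probability at most $e^{-L^D}$ for large $n$. "Polylogarithmic" means bounded by a fixed power of $L$. The standard normal distribution function is $\Phi$.

### A. Probabilistic tools

**(T1)** Let $f$ be $\Lambda$-Lipschitz, and let $g,g'$ be independent Gaussians. Then $f(g)-\mathbb Ef$ is $\Lambda$-sub-Gaussian, and $\mathbb Ef$ is within $\Lambda$ of any median. By the Maurey–Pisier rotation argument [15], $f(g)-f(g\cos\phi+g'\sin\phi)$ is $\Lambda\phi$-sub-Gaussian.

Now let $M$ be $m\times p$ Gaussian with $p\le m$. A union bound over pairs in an $n^{-3}$-net shows that, with probability at least $1-e^{-pL^2}$,
$$|f(Mw)-f(Mw')|\le C\Lambda\sqrt p\quad\text{for all unit }w,w'\text{ with }\|w-w'\|\le2/L. \tag{9}$$

**(T2)** Let $M$ be Gaussian with $m$ rows and $O(n)$ columns, and let $\rho\ge1$. With probability at least $1-2e^{-\rho^2L}$,
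$$\big|\mu\|Mx\|-\kappa\|x\|\big|\le C(\rho\|x\|+\|x\|_1)\quad\text{for all }x.$$
This is the matrix deviation inequality [16] on $\{\|x\|\le1,\ \|x\|_1\le\rho\}$, extended by homogeneity.

**(T3)** Let $W$ be a Brownian motion in $\mathbb R^m$, and let $G$ be an independent random $\Lambda$-Lipschitz function. Suppose that, outside an event of probability $\pi$,
$$\|\nabla G(W_1)\|\le\sigma_1,\qquad\|\nabla G(W_1)-\chi(W_1-W_{1/2})\|\le\sigma_2$$
for a random scalar $\chi$ with $|\chi|\le\Lambda/L$. With $\sigma^2=(\sigma_1^2+\sigma_2^2)/2$ and $a>0$,
$$\mathbb P\big(G(W_1)-\mathbb E_WG\ge a\big)\le\exp\Big(-\frac{a^2}{2(\sigma+2\Lambda/L)^2}\Big)+L\pi.$$

To see this, use the Clark–Ocone formula to write the deviation as $\int_0^1\langle\mathbb E[\nabla G(W_1)\mid\mathcal F_t],dW_t\rangle$. By Doob's inequality, outside probability $L\pi$, the conditional probability of the exceptional event never exceeds $1/L$. The integrand then has norm at most $\sigma_2+2\Lambda/L$ for $t\le1/2$, and at most $\sigma_1+\Lambda/L$ afterwards. The exponential martingale inequality gives the bound. Except in Appendix E, we take $\chi=0$ and $\sigma_1=\sigma_2$.

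**(T4)** Suppose each $p$-set of columns has some property with probability at most $\pi^p$. By Markov's inequality, the probability that all $p$-subsets of some $N$-set have it is at most $(Cn\pi/N)^p$.

### B. Proof of Lemma 1

We may assume $H_M(x)\le3\kappa/2$. Put $p=\zeta m/L$. Sort $x$ by magnitude into blocks $w_j$ of size $p$, padding $M$ with columns if necessary. The norms $\delta_j=\|w_j\|$ decrease, and
$$\sqrt p\sum_j\delta_j\le\|x\|_1+\sqrt p. \tag{10}$$
By (T2), every unit $p$-sparse $w$ satisfies $m'\le\|Mw\|^2\le2m$, where $m'=(1-C\sqrt\zeta)m$.

Replace $w_j/\delta_j$ by a point $\hat w_j$ of a $1/L$-net on its block, and round $\delta_j$ down to a multiple of $n^{-3}$. This changes $Mx$ by $O(\sqrt{\zeta m})$. Define
$$r_j=\sum_{i\le j}\delta_iM\hat w_i,\qquad g_j=\Big\langle M\hat w_j,\frac{r_{j-1}}{\|r_{j-1}\|}\Big\rangle,\qquad g_1=0.$$

For fixed blocks, $g_2,g_3,\dots$ are independent standard normals. The first $J$ blocks can be chosen in at most $e^{Jp(L+C\log L)}$ ways. Chi-square tail bounds therefore give, with the required probability,
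$$\sum_{j\le J}g_j^2\le Ja^2\quad\text{for all }J,\qquad a^2:=2(1+\zeta)pL.$$
Summation by parts yields $\sum\delta_jg_j^2\le a^2\sum\delta_j$ and $\sum\delta_j^2g_j^2\le a^2$.

Put $E_j=\sum_{i\ge j}\delta_i^2$ and
$$Q_j^2=\|r_j\|^2+m'E_{j+1}+\sum_{i\le j}\delta_i^2g_i^2,\qquad c_j=\|r_{j-1}\|/Q_{j-1}\le1.$$
Expanding $\|r_j\|^2$ gives $Q_j\ge Q_{j-1}-c_j\delta_j|g_j|$. Moreover,
$$\sum_jc_j\delta_j|g_j|\le\sum_j\delta_j\Big(\frac{ac_j^2}2+\frac{g_j^2}{2a}\Big)\le a\sum_j\delta_j\frac{1+c_j^2}2.$$

The final $Q_j$ is at most $\|Mx\|+C\sqrt{\zeta m}$, and $\mu a=(1+O(\zeta))\sqrt p$. If some $Q_j\ge2\sqrt m$, these bounds and (10) give $H_M(x)\ge(2-o(1))\kappa$, which we excluded. Hence $1-c_j^2\ge E_j/5$ for all $j$, and starting from $Q_0$ we get
$$H_M(x)\ge\kappa+\frac{\sqrt p}{10}\sum_jE_j\delta_j-C\sqrt\zeta\,\kappa.$$
Both claims follow, with $u$ the sum of the blocks for which $E_j>\sqrt\xi$. ∎

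### C. Proof of Lemma 2

Fix $\gamma\in(0,\theta)$, and put $k=n^\gamma$ and $p=kL^2$. By monotonicity, it suffices to bound the energy of the $k$ largest entries by $(1-\theta)/(1-\gamma)+o(1)$. For $\beta\in[0,1]$, define
$$\Psi(r,\beta,A')=\min_{\|y\|=\beta}\{\|y\|_1+\mu\|r+A'y\|\}.$$
This is $\mu$-Lipschitz in $A'$, and it does not increase when columns are added. Let $\psi(\|r\|,\beta)$ be its mean for Gaussian $A'$ with $n-3p$ columns.

*A lower bound on $F(A)$.* Delete $3p$ random coordinates of $x$, leaving $\bar x$. W.h.p. $\|x-\bar x\|^2\le Lp/n$, and the deleted columns have operator norm at most $3\sqrt m$. So $H_A(\bar x)\le F(A)+o(\sqrt p)$.

Let $u$ consist of the $k$ largest entries of $\bar x$. Put $U=\|u\|^2$, $\rho=\|Au\|$, and $\beta=\|\bar x-u\|$. We may assume $U\ge1-\theta$. By (T2), $\rho=\sqrt{mU}+O(\sqrt{kL})$. Apply (T1) to the undeleted columns outside the support of $u$, with a union bound over a net of $n^{Ck}$ pairs $(u,\beta)$. This gives
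$$F(A)\ge\psi(\rho,\beta)-o(\sqrt p). \tag{11}$$

*A competitor.* Define $\tau$ by $\Phi(-\tau)=p/n$, and let
$$B=\{i\ge2:\langle a_i,a_1\rangle\le-\tau\|a_1\|\}.$$
W.h.p. $|B|\sim p$, and both $a_1$ and $|B|^{-1/2}\sum_Ba_i$ have squared norm $m+o(\sqrt{mp})$. Fix $\phi\in(0,\pi/2)$ and put $w=e_1\cos\phi+|B|^{-1/2}\mathbf 1_B\sin\phi$. Then $\|Aw\|\sim\sqrt m$ and
$$\|Aw\|\le\sqrt m-(1-o(1))\tau\sqrt p\,\sin\phi\cos\phi.$$

Given $a_1$, $B$, and $A_B$, the other columns $A'$ are Gaussian conditioned on an event of probability at least $e^{-2p}$. By (T1) and a net, w.h.p.
$$\Psi(tAw,\beta,A')\le\psi(t\|Aw\|,\beta)+C\mu\sqrt p\quad\text{for all }t\in[0,2],\ \beta\in[0,1].$$
Take $t=\rho/\|Aw\|$, and let $y$ attain $\Psi$. By (11), the vector $x'=tw+y$ satisfies
$$H_A(x')\le F(A)+(\sqrt U\sin\phi+o(1))\sqrt p,$$
$$\|x'\|\ge1+(1-o(1))U\tau\sqrt{p/m}\,\sin\phi\cos\phi.$$

Now $H_A(x')\ge F(A)\|x'\|$ and $F(A)\ge(1-o(1))\kappa$. Hence $\mu\tau\sqrt U\cos\phi\le1+o(1)$. Since $\mu^2\tau^2\to(1-\gamma)/(1-\theta)$, letting $\phi\downarrow0$ completes the proof. ∎

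### D. Systems with free columns

A *system* $S$ has three ingredients:

- a matrix $A'$ of $(1+o(1))n$ *ordinary* columns;
- a matrix $Z$ of polylogarithmically many *free* columns $z_j$, with caps $\delta_j\le2$;
- a penalty $\omega(\mathcal E_x(\eta_0))$, where $\eta_0\ge L^{1/20}/\kappa$, and $\omega$ is nondecreasing and lower semicontinuous with values in $[0,\infty]$ and $\omega(0)=0$.

With $M=[Z,A']$ and $x=(t,y)$, its value is
$$F(S)=\min_{\|x\|\le1,\ |t_j|\le\delta_j}\big\{\|y\|_1+\mu\|Mx\|+2\kappa(1-\|x\|)+\omega(\mathcal E_x(\eta_0))\big\}.$$
A matrix alone denotes the system with no free columns and no penalty, as in (3). We write $S\oplus_\delta a$ when $a$ is added as a free column with cap $\delta$, and $S\cup a$ when it is added as an ordinary column.

The value is $\mu$-Lipschitz in $A'$. It is even and $\mu\delta_j$-Lipschitz in $z_j$. Adding columns does not increase it, and
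$$F(S\cup a)\le F(S\oplus_\delta a)+\delta. \tag{12}$$
The penalty does not increase when an entry is shrunk, or split into several entries with the same total energy.

We will also *merge* an ordinary block $w=x_B$. This replaces its columns by the free column $A_Bw/\|w\|$, with coefficient $\|w\|$. Merging preserves $Mx$ and $\|x\|$, and it saves $\|w\|_1$. It raises $\mathcal E_x(\eta_0)$ by at most $\|w\|^2$, and not at all if every magnitude in $w$ exceeds $\eta_0$.

Call $M$ *regular* if Lemma 1 holds with $\zeta=L^{-1/20}$ and (T2) holds with $\rho=\kappa L^{-1/20}$. A Gaussian matrix is regular outside probability $e^{-cmL^{-1/10}}$. For regular $M$,
$$\|Mu\|=\sqrt m\,(\|u\|+o(1))\quad\text{whenever }\|u\|\le1,\ \|u\|_1=o(\kappa). \tag{13}$$

**Lemma 6.** *A minimizer $x$ of a system has at most $2m$ nonzero ordinary entries. If $M$ is regular, $x$ has a restriction $u$, containing $t$ and with $\|u\|_1=o(\kappa)$, such that $\lambda=\mu Mu/\sqrt m$ has the following property. Replacing $z_j$ by $z_j+\Delta$, where $\|\Delta\|\le m^{1/4}$, gives a value at most*
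$$F(S)+t_j\langle\lambda,\Delta\rangle+o(\mu)|t_j|\|\Delta\|. \tag{14}$$
*In particular, $\nabla_{z_j}F=t_j(\lambda+o(\mu))$ wherever the gradient exists.*

*Proof.* Fewer than $m$ entries have magnitude at least $\eta_0$. The perturbation in Proposition 1 shows that at most $m+1$ ordinary entries have magnitude in $(0,\eta_0)$.

A flat unit vector on $\lceil\kappa^2L^{-1/10}\rceil$ ordinary columns has no penalty, so $F(S)\le(1+o(1))\kappa$. Lemma 1 then gives $\|x\|=1-o(1)$ and $\|y\|_1+\mu\|Mx\|=(1+o(1))\kappa$. It also gives $u$ with $\|x-u\|=o(1)$, to which we add the free entries. By (13), $\|Mu\|\sim\sqrt m$.

Test the new system with $(1-\beta)x+\beta u$, which only shrinks entries. We use the triangle inequality and
$$\|v+v'\|\le\|v\|+\frac{\langle v,v'\rangle}{\|v\|}+\frac{\|v'\|^2}{2\|v\|},\qquad v=\beta Mu,\quad v'=t_j\Delta.$$
For some deterministic $\xi$ with $1/L\le\xi=o(1)$, the cost is at most
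$$F(S)+\mu t_j\frac{\langle Mu,\Delta\rangle}{\|Mu\|}+\beta\xi\kappa+\frac{\mu t_j^2\|\Delta\|^2}{\beta\sqrt m}.$$
Choose $\beta=|t_j|\|\Delta\|/\sqrt{\xi m}$. ∎

**Lemma 7.** *Let $S$ have Gaussian columns, let $a$ be an independent Gaussian vector, and put $D_\delta=F(S)-F(S\oplus_\delta a)$. Fix $\varepsilon>0$.*

*(a) W.o.p., $\mathbb E_aD_\delta\le2\delta$ for all $\delta$. For each $\delta$, $D_\delta\le\delta n^\varepsilon$ w.o.p.*

*(b) For each $\delta$, w.o.p. $\mathbb P_a(D_\delta>(1+\varepsilon)\delta)\le n^\varepsilon/(n\delta^2)$.*

*Proof.* Add $p$ fresh Gaussian ordinary columns, where $p$ is an arbitrary fixed power of $L$. Given $\vartheta\ge0$, call a $p$-set $P$ of ordinary columns *peelable* if the following holds for every nonempty $Q\subseteq P$: after $P\setminus Q$ is deleted, every minimizer has an entry in $Q$ of magnitude above $\vartheta$.

Suppose minimizers have at most $N$ ordinary entries above $\vartheta$. A peelable set can be listed by repeatedly choosing one such entry of a fixed minimizer and deleting its column. So there are at most $N^p$ peelable sets. By exchangeability, the fresh set is peelable with probability at most $(2pN/n)^p$.

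For (a), take $\vartheta=0$ and $N=2m$. If each fresh column alone lowers $F(S)$, the fresh set is peelable. Thus $\pi=\mathbb P_a(F(S\cup a)<F(S))$ satisfies $\mathbb E\pi^p\le(4pm/n)^p$, and $\pi<1/2$ w.o.p. By (12), the median of $D_\delta$ is then at most $\delta$. Both claims follow from (T1).

For (b), take $\vartheta=\delta n^{-\varepsilon/4}$ and $N=\vartheta^{-2}$. By $p$ applications of (a), w.o.p. the fresh columns, made free with cap $\vartheta$, together lower $F(S)$ by less than $\varepsilon\delta$. On this event, if each of them has $D_\delta>(1+\varepsilon)\delta$, then (12) shows that the fresh set is peelable. So the conditional probability in (b) has $p$-th moment at most $2(2pn^{\varepsilon/2}/(n\delta^2))^p$. Markov's inequality completes the proof. ∎

### E. Proof of Lemma 3

It suffices to prove (5) with error $C\varepsilon$, where $C$ does not depend on $K$. Fix a $p$-set $B$ with $K\le p\le\eta_*^{-2}$, a cap $\delta\in[\sqrt{K/L},2]$, and $U\in[\delta^2,5]$. Put $\eta_0=\delta/(K\sqrt p)$, and assume $\eta_0\ge\eta_*/K$.

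Let $S(A')$ be the system on $A'=A_{B^c}$ with the hard constraint $\mathcal E_x(\eta_0)\le U$. Define
$$\Gamma(z,A')=\mathbb E_{z'}F(S(A')\oplus_\delta z')-F(S(A')\oplus_\delta z).$$
For independent Gaussian $z$, we first show that
$$\Gamma\le\delta\sqrt{\frac{p\log(n/p)}L}\,\Big(\sqrt{U-\delta^2/4}+C\varepsilon\Big) \tag{15}$$
outside probability $(p/n)^{(1+\varepsilon)p}$. In doing so we discard events of probability $O(n^{-3p})$. These include failures of regularity, because $p\log n\le CmL^{-1/5}$.

*Perturbed copies.* Put $\phi=\varepsilon\delta$ and $R=\lceil\varepsilon^{-2}\rceil$. For $r\le R$, let $A_r=A'\cos\phi+\tilde A_r\sin\phi$ with independent Gaussian $\tilde A_r$. Set $G(z)=R^{-1}\sum_r\Gamma(z,A_r)$. Then $\mathbb E_zG=0$, and $|G-\Gamma|\le C\varepsilon\delta\sqrt p$ by (T1).

Choose minimizers $(t_r,y^r)$ for these copies, and let $T_J^r$ index the $J$ largest entries of $y^r$. Break all ties using independent random permutations of the columns. Given $z$, each $T^r_J$ is then a uniform $J$-subset of the $n'=n-p$ indices.

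*The small entries barely overlap.* Gaussian hypercontractivity (see [13]) states that $\mathbb Ef(A_1)f(A_2)\le(\mathbb Ef)^{2/(1+\cos^2\phi)}$ for $0\le f\le1$. Apply it to the conditional probability that a given $N$-set lies in $T^r_J$, where $N=\lceil\varepsilon^4J\rceil$ and $J\le2m$. Since $\phi^2L\ge\varepsilon^2K$, for large $K$ we get
$$\mathbb P(|T_J^1\cap T_J^2|\ge N)\le\binom{n'}N\Big(\frac J{n'}\Big)^{N(1+\frac12\sin^2\phi)}\le e^{-c\phi^2LN}.$$
We may thus discard these events for all $J\ge J_0:=Cp/(\varepsilon^4\phi^2)$. For $J\le J'\le2m$, it follows that
$$|T_J^1\cap T_{J'}^2|\le\min(J,\varepsilon^4J')+\min(J,J_0),$$
and likewise for every ordered pair of copies.

The vector $\tilde y^r=\min(|y^r|,\eta_0)$ is a nonnegative combination of the indicators of the sets $T_J^r$. Let $f_r$ be its decreasing rearrangement on $(0,\infty)$. Summing the last bound gives
$$\langle\tilde y^1,\tilde y^2\rangle\le\int_0^\infty\big[f_1(v)f_2(v/\varepsilon^4)+f_1(v/\varepsilon^4)f_2(v)\big]dv+J_0\eta_0^2\le3\varepsilon^2$$
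for large $K$. Hence $\|R^{-1}\sum_r\tilde y^r\|\le2\varepsilon$.

*The gradient.* Let $u_r$ be the ordinary part of the restriction in Lemma 6. Put $\bar t=R^{-1}\sum t_r^2$ and $\bar u=R^{-1}\sum t_ru_r$. Applying (13) to a multiple of $A_r-A'$ gives $\|(A_r-A')u_r\|\le2\phi\sqrt m$. Therefore
$$-\nabla G=\frac\mu{\sqrt m}(\bar tz+A'\bar u)+O(\varepsilon\mu\delta).$$

Write $z=W_1$, and apply (13) to $[W_\beta/\sqrt\beta,A']$ for $\beta\in\{1/2,1\}$. The entries of $y^r$ above $\eta_0$ have energy at most $U+\eta_0^2-t_r^2$, and the remaining entries were just bounded. So
$$\frac{\|\bar tW_\beta+A'\bar u\|}{\sqrt m}\le\max_r|t_r|\sqrt{U-(1-\beta)t_r^2}+C\varepsilon\delta\le\delta\Big(\sqrt{U-(1-\beta)\delta^2}+C\varepsilon\Big).$$
Now (T3), with $\chi=-\mu\bar t/\sqrt m$, applies with $\sigma\le\mu\delta(\sqrt{U-\delta^2/4}+C\varepsilon)$. This proves (15).

*Union bound.* Let $\delta$ range over a geometric grid of ratio $1+1/L$, and $U$ over multiples of $1/L$. Take $z=A_Bw$ with $w$ in a $2/L$-net. Summed over all $B$ and $p$, the failure probability is at most $L^C\sum_p(CL(p/n)^\varepsilon)^p=o(1)$. By (9), w.h.p. (15) holds for all unit $w$.

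Finally, let $B$ index the entries in the lemma. Round $\sqrt d$ up to $\delta$, and round $\max\{\delta^2,\mathcal E(\eta_0)\}$ up to $U$. Then $\eta/K\le\eta_0<\eta$ and $U\le\mathcal E(\eta/K)+o(1)$.

Lemma 7(a), applied once to the full matrix $A$, gives $\mathbb E_{z'}F(S(A')\oplus_\delta z')\ge F(A)-2\delta$ for all $B$. Merging $x_B$ therefore gives $\Gamma\ge\|x_B\|_1-3\delta$ at $w=x_B/\|x_B\|$. The Kantorovich inequality gives $\|x_B\|_1\ge\sqrt{pd}/\cosh(h/2)$. Since $\log(n/p)=\log(n\eta^2)+O(\log L)$, (15) yields
$$q(\eta)/\cosh^2(h/2)\le\mathcal E(\eta/K)-d/4+C\varepsilon.$$
As $q(\eta)\le1$ and $\cosh^{-2}(h/2)\ge1-h^2/4$, this proves (5). ∎

### F. Small perturbations of a free column

From here on, $\phi=1/L$ and $z_r=z\cos\phi+g_r\sin\phi$, where $z,g_1,g_2,\dots$ are independent Gaussian vectors.

**Lemma 8.** *Let $S\oplus_\delta z$ have Gaussian columns, and let $\ell$ be a random unit vector, with $g_1$ independent of $(S,z,\ell)$. Fix $\varepsilon>0$ and let $t_0\ge m^{-1/2}$. W.o.p., every minimizer of $S\oplus_\delta z_1$ whose coefficient $t$ on $z_1$ has $|t|\ge t_0$ satisfies*
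$$|\langle\lambda,\ell\rangle|\le(1+\varepsilon)\big/\sqrt{2\log(nt_0^2)}.$$

*Proof.* A minimizer remains one when the cap is lowered to any value at least $|t|$. By a union bound over a geometric grid of caps, we may assume $\delta\ge t_0$ and $|t|\ge(1-1/L)\delta$.

Let $p$ be an arbitrary fixed power of $L$. Write $g_1=p^{-1/2}\sum_{i\le p}h_i$, with Gaussian $h_i$ independent of each other and of $(S,z,\ell)$. Put
$$\tau=(1-\varepsilon)\sqrt{2\log(nt_0^2)},\qquad\nu=\delta\sin\phi/\sqrt p,$$
$$S_0=S\oplus_\delta z,\qquad S_i=S_{i-1}\oplus_\nu(h_i-\tau\ell).$$
The shifted columns have a likelihood ratio with second moment at most $e^{p\tau^2}$. By Cauchy–Schwarz, statements that hold w.o.p. for Gaussian columns still do so.

By Lemma 7(b), w.o.p. the set of columns that would lower $F(S_{i-1})$ by more than $(1+\varepsilon)\nu$ has Gaussian measure below $\Phi(-\tau)$. After a shift of length $\tau$, its measure is below $1/2$, by the Neyman–Pearson lemma. So, given $\ell$ and the past, step $i$ lowers the value by at most $(1+\varepsilon+\mu)\nu$ in mean, with $\mu\nu$-sub-Gaussian fluctuations. By Azuma's inequality and (T1), outside probability $O(e^{-p})$,
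$$F(S_p)\ge F(S_0)-(1+2\varepsilon)p\nu\ge F(S\oplus_\delta z_1)-(1+3\varepsilon)p\nu.$$

On the other hand, any coefficient $t'$ can be split into $t'\cos\phi$ and $p$ entries $t'\sin\phi/\sqrt p$. Together with (14), this gives
$$F(S_p)\le F\big(S\oplus_\delta(z_1-\tau\sqrt p\sin\phi\,\ell)\big)\le F(S\oplus_\delta z_1)-p\nu\Big(\frac{\tau t}\delta\langle\lambda,\ell\rangle-o(1)\Big).$$
Compare the two bounds, repeat with $-\ell$, and rescale $\varepsilon$. ∎

**Lemma 9.** *Fix $\varepsilon>0$. Let $n^\varepsilon\eta_*\le\eta\le n^{-\varepsilon}$, $\eta\le\delta\le L\eta$, $\eta_0=2\eta n^{-\varepsilon}$, and $U\ge0$. Let $S$ have Gaussian ordinary columns $A'$, independent of $z$ and the $g_r$, no free columns, and penalty $(\mathcal E_x(\eta_0)-U)_+$. Call $r$ active if*
$$F(S\oplus_\delta z_r)<F(A')-\delta.$$
*There is $R=R(\varepsilon)$ such that w.o.p. the following holds. If $1,\dots,R$ are active, with minimizers $(t_r,y^r)$, then at most $n^\varepsilon/\eta^2$ indices $i$ satisfy $1/n\le|y_i^r|\le\eta_0$ for all $r\le R$.*

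*Proof.* The *type* of such an index records, for each $r$, the sign of $y_i^r$ and the interval $[\eta_r,(1+1/L)\eta_r)$ of a geometric grid that contains $|y_i^r|$. There are polylogarithmically many types.

Fix a type and a $p$-set $B$, with $p$ an arbitrary fixed power of $L$. Delete $B$ from $S$ and $A'$ to obtain $S''$ and $A''$. Put $\delta_r=(1+1/L)\eta_r\sqrt p$ and
$$\Gamma_r(v)=\Big(\min\{F(S''\oplus_\delta z_r),\,F(A'')-\delta\}-F(S''\oplus_\delta z_r\oplus_{\delta_r}v)\Big)_+,\qquad G=\frac1R\sum_r\frac{\Gamma_r}{\delta_r}.$$

Suppose all copies are active and all indices in $B$ have the fixed type. The minimum in $\Gamma_r$ is then at least $F(S\oplus_\delta z_r)$. Merging $y_B^r$ gives $\Gamma_r\ge p\eta_r-\delta_r^2$ at the merged column. By evenness and (9), outside probability $Re^{-pL^2}$ this implies
$$G(v)\ge(1-o(1))\sqrt p,\qquad v=p^{-1/2}\sum_{i\in B}a_i. \tag{16}$$

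We now bound the probability of (16). The vector $v$ is Gaussian and independent of $G$, and $\mathbb E_vG\le2$ w.o.p. by Lemma 7(a).

Put $t_0=\eta n^{-\varepsilon/4}\ge\delta_r$ and $\tau=\sqrt{2\log(nt_0^2)}$. By Lemma 7(a), w.o.p. the columns $z_r$ and $v$, both with cap $t_0$, lower $F(A'')$ by less than $\delta$. So if $\Gamma_r(v)>0$, the minimizers of $S''\oplus_\delta z_r\oplus_{\delta_r}v$ have a coefficient of magnitude at least $t_0$ on $z_r$.

Let $d_r=\nabla\Gamma_r(v)/\delta_r$ and $d=\sum_rd_r$. Then $\|d_r\|\le\mu$, and $d-d_r$ does not depend on $g_r$. For any fixed $\varepsilon'>0$, Lemmas 6 and 8 give w.o.p.
$$\langle d_r,d-d_r\rangle\le(1+\varepsilon')\|d-d_r\|/\tau.$$
Summing over $r$ yields
$$\|d\|^2\le R\mu^2+R(1+\varepsilon')(\|d\|+\mu)/\tau.$$
Since $\mu\tau\asymp1$, we get $\|\nabla G\|\le(1+2\varepsilon')/\tau$ for large $R$.

Choose $\varepsilon'$ small and apply (T3). The probability that all copies are active and $B$ has the fixed type is at most $(n^{\varepsilon/8}/(nt_0^2))^p$. By (T4), outside probability $(Cn^{-\varepsilon/8})^p$, fewer than $n^{\varepsilon/4}/t_0^2=n^{3\varepsilon/4}/\eta^2$ indices have this type. Summing over types proves the lemma. ∎

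### G. Proof of Lemma 4

Cover $[n^\varepsilon\eta_*,n^{-\varepsilon}]$ by $O(L^2)$ intervals $[\eta,(1+1/L)\eta)$. Fix one, and put
$$\eta_0=2\eta n^{-\varepsilon},\qquad U=q(\eta)-\varepsilon,\qquad p=\lceil L\rceil,\qquad\delta=(1+1/L)\eta\sqrt p.$$
If the interval contains the magnitude of an entry described in the lemma, then $0\le\mathcal E(\eta_0)\le U$.

We show that, outside probability $o(L^{-2})$, no near-minimizer with $\mathcal E(\eta_0)\le U$ has $\eta^{-2}L^{-3}$ entries of one sign with magnitudes in this interval. The total energy in question is then $O(1/L)$.

Fix a $p$-set $B$. Let $S$ be the system of Lemma 9 on $A'=A_{B^c}$, and let $z=p^{-1/2}\sum_Ba_i$. For a large constant $R'$, define
$$\Gamma(z)=\big(F(A')-\delta-F(S\oplus_\delta z)\big)_+,\qquad G(z)=\frac1{R'}\sum_{r\le R'}\Gamma(z_r).$$

We discard events of probability $O(e^{-cpL^2})$. If $B$ consists of entries as above, merging and (9) give $\Gamma(z)\ge(1-o(1))\delta\sqrt p$. By (T1), both $|G(z)-\Gamma(z)|$ and $|\mathbb E_zG-\mathbb E_z\Gamma|$ are at most $\mu\delta\sqrt p$. By Lemma 7(a), $\mathbb E_z\Gamma\le2\delta$. Such a set $B$ therefore satisfies
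$$G(z)-\mathbb E_zG\ge(1-o(1))\delta\sqrt p. \tag{17}$$

Only active copies contribute to $\nabla G$. Since $\delta=o(1)$, Lemma 6 and (13) give w.o.p.
$$\|\nabla G\|\le\mu\delta\Big(\Big\|\frac1{R'}\sum_{r\text{ active}}|y^r|\Big\|+o(1)\Big).$$
We split the entries of each $y^r$ into three groups and bound their contributions to the inner norm.

- *Entries above $\eta_0$.* The penalty of an active copy is at most $F(A')-F(A'\oplus_\delta z_r)\le\delta n^{\varepsilon/2}=o(1)$. These entries contribute at most $\sqrt U+o(1)$.
- *Entries below $1/n$.* These contribute $o(1)$.
- *The remaining entries.* By Lemma 9, only $O(n^\varepsilon/\eta^2)$ indices carry such an entry in $R$ or more active copies. They contribute $O(\eta_0n^{\varepsilon/2}/\eta)=o(1)$. By Cauchy–Schwarz, the other indices contribute at most $\sqrt{R/R'}$.

For large $R'$, we conclude that $\|\nabla G\|\le\mu\delta\sqrt{q(\eta)-\varepsilon/2}$ w.o.p. By (T3), the probability of (17), together with the discarded events, is at most
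$$\exp\Big(-\frac{(1-o(1))pL}{q(\eta)-\varepsilon/2}\Big)\le(n\eta^2)^{-(1+\varepsilon/4)p}.$$
By (T4) with $N=\eta^{-2}L^{-3}$, the failure probability for this interval is at most $(CL^3(n\eta^2)^{-\varepsilon/4})^p=o(L^{-2})$. ∎

### H. Proof of Lemma 5

We use the second-moment method for spiked covariance models (see [17]). For an independent copy $x_0'$ of $x_0$, Gaussian integration shows that the chi-square divergence from the Gaussian law satisfies
$$1+\chi^2=\mathbb E\big(1-(1-m^{-2})^2\langle x_0,x_0'\rangle^2\big)^{-(m-1)/2}. \tag{18}$$
It suffices to show that this tends to $1$.

Let $j$ be the size of the common support, and let $Y$ be the energy of $x_0'$ on it. Then $\mathbb EY=s/n$, and $Y\sim\mathrm{Beta}(j/2,(s-j)/2)$ given $j$. Moreover $\langle x_0,x_0'\rangle^2=XY$, where $X\sim\mathrm{Beta}(1/2,(s-1)/2)$ is independent of $(j,Y)$. Comparison with $\mathrm{Beta}(1,(s-1)/2)$ gives
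$$\mathbb E(1-X)^{-a/2}\le\frac{s-1}{s-1-a}\qquad(0\le a<s-1).$$

Suppose $s\ge2m$ or $Y\le1/2$. Since $1-XY\ge(1-X)^Y$, the conditional expectation in (18) given $Y$ is at most $1+CYm/s$. This part contributes at most $1+Cm/n$.

It remains to treat $s<2m$ and $Y>1/2$. Choose $c>0$ with $s\ge(\max\{\theta,1/2\}+3c)m$, and put
$$a_1=s-cm,\qquad a_2=(s-j-cm)_+,\qquad a_3=(m-2s+2cm+j)_+.$$
These sum to at least $m$, and the base in (18) is at least $\max\{1-X,1-Y,m^{-2}\}$. So the integrand is at most
$$(1-X)^{-a_1/2}(1-Y)^{-a_2/2}m^{a_3}.$$

The first factor has bounded mean. For the second, the normalizing constant of the beta density is at most $s\binom sj$, so
$$\mathbb E\big[(1-Y)^{-a_2/2};\,Y>\tfrac12\mid j\big]\le2s\binom sj2^{\,j-cm/2}.$$
This also holds when $a_2=0$, since the right side then exceeds $1$.

For the third factor, convexity in $j$ gives $a_3\le(j/s)(m-s+2cm)_+$. Since $s\ge(\theta+3c)m$, we get $m^{a_3}(s/n)^j\le n^{-c'j}$ for some $c'>0$.

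The probability of overlap $j$ is at most $\binom sj(s/n)^j$. The remaining contribution to (18) is therefore at most
$$Cs\,2^{-cm/2}\sum_j\binom sj^2(2n^{-c'})^j\le Cs\,2^{-cm/2}\big(1+\sqrt{2n^{-c'}}\big)^{2s}=o(1).\qquad∎$$

## References

[1] C. Wang, M. Yan, Y. Rahimi, and Y. Lou, "Accelerated schemes for the $L_1/L_2$ minimization," arXiv:1905.08946.

[2] Y. Rahimi, C. Wang, H. Dong, and Y. Lou, "A scale invariant approach for sparse signal recovery," arXiv:1812.08852.

[3] Y. Xu, A. Narayan, H. Tran, and C. G. Webster, "Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing," arXiv:2004.05873.

[4] L. Zeng, P. Yu, and T. K. Pong, "Analysis and algorithms for some compressed sensing models based on L1/L2 minimization," arXiv:2007.12821.

[5] M. Tao and X.-P. Zhang, "Unified analysis on L1 over L2 minimization for signal recovery," arXiv:2108.01269.

[6] M. Tao, X.-P. Zhang, and Y.-B. Zhao, "On NP-hardness of $L_1/L_2$ minimization and bound theory of nonzero entries in solutions," arXiv:2409.18748.

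[7] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

[8] A. Garnaev and E. Gluskin, "The widths of a Euclidean ball," *Dokl. Akad. Nauk SSSR*, 1984.

[9] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, 2010.

[10] S. Chatterjee, "A note about the uniform distribution on the intersection of a simplex and a sphere," arXiv:1011.4043.

[11] M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond*. World Scientific, 1987.

[12] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, 1985.

[13] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[14] E. Subag, "Free energy landscapes in spherical spin glasses," *Duke Math. J.*, 2024.

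[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[16] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*. Springer, 2017.

[17] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, 2018.
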